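# Chase termination up to rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

The oblivious, semi-oblivious, standard and core chase give rise to five classes of finite sets of tuple generating dependencies (tgd's) that terminate on all instances. These classes form a strict hierarchy, which classifies the dependencies as they are written. We ask what remains of it when a set may be replaced by any *rewriting*: a finite set of tgd's, possibly with new relational symbols, that implies the same tgd's over the original schema.

We show that exactly three levels remain. Every set $\Sigma$ has a conservative extension, computable in polynomial time, that has a terminating standard chase branch on every instance if and only if the core chase with $\Sigma$ terminates on every instance. In contrast, termination on all fair branches cannot always be obtained. For six tgd's describing semilattices the standard chase terminates whenever full dependencies are given priority, yet every rewriting of them has an infinite fair standard chase sequence. If new symbols are not allowed, all five levels remain distinct.

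**Keywords:** Chase, Termination, Universal models, Conservative extensions

## 1. Introduction

The chase repairs a database instance that violates a set of dependencies by adding tuples, with fresh nulls standing for unknown values. When it stops, the result is a *universal model*, a finite model with a homomorphism into every other model [8, 9]. This is the object materialized in data exchange, and it answers all conjunctive queries at once. Whether the chase stops depends on the chase variation, and for the standard chase also on the order of the steps.

Grahne and Onet [11] organized the possibilities into the hierarchy

$$
\mathsf{CT}^{\mathsf{obl}}_{\forall\forall}\subset
\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}\subset
\mathsf{CT}^{\mathsf{std}}_{\forall\forall}\subset
\mathsf{CT}^{\mathsf{std}}_{\forall\exists}\subset
\mathsf{CT}^{\mathsf{core}}_{\forall\forall}. \tag{H}
$$

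Here $\forall\forall$ means termination on all instances and all branches, and $\forall\exists$ means termination on all instances and some branch. Their examples separating the first, third and fourth pairs are

- $\{R(x,y)\to\exists z\,R(x,z)\}$,
- $\{R(x,y)\to R(y,y);\ \ R(x,y)\to\exists z\,R(y,z)\}$, and
- $\{R(x)\to\exists z\,R(z),S(x)\}$.

Each of these is logically equivalent to a set without existential quantifiers, for which every chase terminates. In these examples non-termination is thus an accident of the formulation.

Grahne and Onet also use two transformations, *enrichment* [10] and *semi-enrichment* [11], that add new symbols to make the standard chase imitate the oblivious and the semi-oblivious chase. Both imitate a variation that terminates less often. This suggests the opposite question. Can the dependencies be rewritten, without changing their meaning, so that a cheaper chase terminates whenever a more expensive one does? The table gives our answer for each inclusion in (H).

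| Inclusion | Rewriting over the same schema | Rewriting with new symbols |
|---|---|---|
| $\mathsf{obl}$ in $\mathsf{sobl}$ | strict | collapses |
| $\mathsf{sobl}$ in $\mathsf{std}_{\forall\forall}$ | strict | strict |
| $\mathsf{std}_{\forall\forall}$ in $\mathsf{std}_{\forall\exists}$ | strict | strict |
| $\mathsf{std}_{\forall\exists}$ in $\mathsf{core}$ | strict | collapses |

The first two rows are elementary. For the last row we construct a *core enrichment*, with which a suitable branch of the standard chase produces exactly the result of the core chase. The third row is our main result. The axioms of semilattices have a terminating standard chase under the *Datalog-first* strategy, which gives priority to full tgd's. We prove that no rewriting of them terminates on all fair branches, whatever auxiliary symbols it uses.

Earlier comparisons of expressive power concern queries. Sets with a terminating semi-oblivious chase express only Datalog queries [15, 17], while Krötzsch et al. [14] showed that the terminating standard chase expresses much more. The strongest result is due to Bourgaux et al. [2]: every decidable Boolean query closed under homomorphisms is expressed by a set in $\mathsf{CT}^{\mathsf{std}}_{\forall\forall}$. For a single Boolean query, the three upper classes of (H) therefore have the same power. The sets constructed in [2] derive a goal atom and need not imply the original dependencies. Our main result shows that their collapse fails when a universal model of those dependencies is required.

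Carral et al. [6] placed Datalog-first termination strictly between the two standard classes, for dependencies as written. They also determined how particular normalizations affect termination, and proved a limitation of normalizations into single-atom heads. Our lower bound puts no restriction on the form of the rewriting, or on how it is found. Encodings of finite sets that rely on the Datalog-first strategy appear in [4, 12]. Krötzsch [13] gave sufficient conditions under which the standard chase with the given dependencies computes a core.

The known degrees of undecidability do not settle our question. The two top classes of (H) are $\Pi^0_2$-complete, and $\mathsf{CT}^{\mathsf{std}}_{\forall\forall}$ is $\Pi^1_1$-complete (see [5]). Hence core termination reduces to both kinds of standard termination, but such reductions need not preserve the meaning of the dependencies.

### Paper outline

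Section 2 defines rewritings and states the classification. Section 3 presents the core enrichment. Section 4 contains the main result, whose combinatorial part is proved in the Appendix. Section 5 settles the remaining inclusions, and Section 6 concludes.

## 2. Preliminaries

We write $\subset$ for proper inclusion.

**Instances and homomorphisms.** A *schema* is a finite set of relational symbols, possibly nullary. A *term* is a constant or a null. A *structure* is a set of atoms over terms, and an *instance* is a finite structure. The set of terms of $I$ is $\mathit{dom}(I)$, and $I|_{\mathbf R}$ is the set of its atoms over the schema $\mathbf R$. A *homomorphism* from $I$ to $J$ is a mapping $h$ on terms that fixes constants and satisfies $h(I)\subseteq J$. An instance is a *core* if all its endomorphisms are injective.

**Dependencies.** A tgd is a sentence $\alpha(\bar x,\bar y)\to\exists\bar z\,\beta(\bar x,\bar z)$, with the universal quantifiers omitted. The *body* $\alpha$ and the nonempty *head* $\beta$ are conjunctions of atoms, in which constants may occur. The variables $\bar x$ are those occurring in both. The tgd is *full* if $\bar z$ is empty. All sets of tgd's are finite, and implication refers to all structures.

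A *model* of $I$ and $\Sigma$ is a structure that satisfies $\Sigma$ and receives a homomorphism from $I$. It is *universal* if it is finite and has a homomorphism into every model of $I$ and $\Sigma$.

**The chase.** A *trigger* on $I$ is a pair $(\xi,h)$, where $\xi=\alpha\to\beta$ and $h(\alpha)\subseteq I$. We call $h(\alpha)$ the body of the trigger. The trigger is *active* if no extension of $h$ maps $\beta$ into $I$. A *chase step* fires a trigger, that is, it adds the image of $\beta$ with fresh nulls for $\bar z$.

The *oblivious* chase [3] fires every trigger once. The *semi-oblivious* chase [15] fires one trigger for each $\xi$ and each value of $h(\bar x)$. The *standard* chase [9] fires only active triggers. The *core* chase [8] alternates between firing all active triggers and taking the core.

A standard sequence *terminates* if it ends in an instance without active triggers. An infinite one is *fair* if every trigger eventually becomes inactive. The *branches* of the standard chase are its terminating sequences and its infinite fair sequences. A standard sequence is *Datalog-first* if non-full tgd's are fired only when all full ones are satisfied.

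We use the following facts [8, 9].

1. A homomorphism into a structure satisfying $\Sigma$ extends along every chase step with $\Sigma$.
2. The union of a branch satisfies $\Sigma$. In particular, a terminating branch ends in a universal model.
3. The core chase terminates on $I$ if and only if $I$ and $\Sigma$ have a universal model. Its result is then a universal model that is a core.

The classes in (H) are unchanged if initial instances are required to be null-free, since nulls can be *frozen* into constants that do not occur in $\Sigma$.

**Rewritings.**

**Definition 1.** Let $\Sigma$ be a set of tgd's over $\mathbf R$, and $\Gamma$ a set of tgd's over a schema containing $\mathbf R$. Then $\Gamma$ is a *rewriting* of $\Sigma$ if both imply the same tgd's over $\mathbf R$. It is a *conservative extension* of $\Sigma$ if it implies $\Sigma$, and every structure over $\mathbf R$ satisfying $\Sigma$ is the $\mathbf R$-part of a structure with the same terms satisfying $\Gamma$.

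Every conservative extension is a rewriting, and a rewriting over $\mathbf R$ itself is a logically equivalent set. Our constructions are conservative extensions, while our lower bounds assume only a rewriting.

**Lemma 1.** *Let $\Gamma$ be a rewriting of $\Sigma$, and $I$ a null-free instance over $\mathbf R$. If $U$ is a universal model of $I$ and $\Gamma$, then $U|_{\mathbf R}$ is a universal model of $I$ and $\Sigma$.*

**Proof:** The instance $U|_{\mathbf R}$ contains $I$ and satisfies $\Sigma$. If it is empty we are done. Otherwise $\Gamma$ implies the tgd with body $I$ and head $U|_{\mathbf R}$, where nulls are read as existential variables. Hence $\Sigma$ implies this tgd too. ∎

For a class $\mathscr C$, let $\mathit{Rew}(\mathscr C)$ consist of the sets having a rewriting in $\mathscr C$. Let $\mathit{Eq}(\mathscr C)$ consist of those having such a rewriting over their own schema. The rest of the paper proves the following.

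**Theorem 1.**

1. $\mathit{Rew}(\mathsf{CT}^{\mathsf{obl}}_{\forall\forall})=\mathit{Rew}(\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall})\subset \mathit{Rew}(\mathsf{CT}^{\mathsf{std}}_{\forall\forall})\subset \mathit{Rew}(\mathsf{CT}^{\mathsf{std}}_{\forall\exists})=\mathit{Rew}(\mathsf{CT}^{\mathsf{core}}_{\forall\forall})=\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$.
2. $\mathit{Eq}(\mathsf{CT}^{\mathsf{obl}}_{\forall\forall})\subset \mathit{Eq}(\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall})\subset \mathit{Eq}(\mathsf{CT}^{\mathsf{std}}_{\forall\forall})\subset \mathit{Eq}(\mathsf{CT}^{\mathsf{std}}_{\forall\exists})\subset \mathit{Eq}(\mathsf{CT}^{\mathsf{core}}_{\forall\forall})=\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$.

## 3. Enrichment for the core chase

A universal model that is a core can be found inside a finite stage of the chase. The standard chase may nevertheless continue, because the other atoms of that stage create triggers. We shall therefore carry out the derivation in auxiliary relations, and copy only the chosen atoms to $\mathbf R$.

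### 3.1 The construction

A *plan* is a term $p$ carrying instructions. It works on *cells*, which are also terms. For each $R\in\mathbf R$, the atom $R^*(p,n,\bar x)$ says that cell $n$ of plan $p$ holds $R(\bar x)$. The *instruction atoms* are the following.

| Atom | Meaning |
|---|---|
| $\mathit{Load}_R(p,n,\bar x)$ | put $R(\bar x)$ in cell $n$ |
| $\mathit{Step}_\xi(p,\bar n,\bar m)$ | apply $\xi\in\Sigma$ to the cells $\bar n$, writing to the cells $\bar m$ |
| $\mathit{Out}(p,n)$ | copy cell $n$ to $\mathbf R$ |
| $\mathit{Go}(p)$ | execute the steps |
| $\mathit{Sink}(p)$ | take every possible instruction |

For $\xi=\alpha\to\exists\bar z\,\beta$, the sequence $\bar n$ has one entry for each atom of $\alpha$, and $\bar m$ has one for each atom of $\beta$. We obtain $\alpha^*(p,\bar n)$ by replacing the $i$-th atom $R(\bar u)$ of $\alpha$ with $R^*(p,n_i,\bar u)$. The conjunction $\beta^*(p,\bar m)$ is defined likewise.

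For an instruction atom $N(p,\bar w)$, let $\gamma_N(\bar w)$ be the conjunction of the atoms $T(w)$ for $w$ in $\bar w$. When $N=\mathit{Load}_R$, it also contains $R(\bar x)$.

The *core enrichment* $\Sigma^\circ$ consists of $\Sigma$ and the tgd's below. All symbols outside $\mathbf R$ are new. Here $Y$ ranges over all symbols, $N$ over the instruction symbols, $R$ over $\mathbf R$, $\xi$ over $\Sigma$, and $i,j$ over all applicable positions.

$$
\begin{array}{rrcl}
(1)& Y(\bar w)&\to&T(w_i)\\
(2)& T(x)&\to&\exists y\;B(x,y)\\
(3)& T(p),\gamma_N(\bar w)&\to&\exists q\;\mathit{Next}(p,q),N(q,\bar w)\\
(4)& \mathit{Next}(p,q),N(p,\bar w)&\to&N(q,\bar w)\\
(5)& \mathit{Load}_R(p,n,\bar x)&\to&R(\bar x),R^*(p,n,\bar x)\\
(6)& \mathit{Go}(p),\mathit{Step}_\xi(p,\bar n,\bar m),\alpha^*(p,\bar n)&\to&\exists\bar z\;\beta^*(p,\bar m)\\
(7)& \mathit{Out}(p,n),R^*(p,n,\bar x)&\to&R(\bar x)\\
(8)& \mathit{Step}_\xi(p,\bar n,\bar m)&\to&O(p,n_i,m_j)\\
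& O(p,l,m),O(p,m,n)&\to&O(p,l,n)\\
& O(p,n,n)&\to&\mathit{Sink}(p)\\
(9)& \mathit{Sink}(q),\gamma_N(\bar w)&\to&N(q,\bar w)\\
(10)& \mathit{Sink}(q),T(p)&\to&\mathit{Next}(p,q),B(p,q)
\end{array}
$$

Rule (2) supplies fresh terms, and rules (3) and (4) build plans. A *sink* is a term $q$ with $\mathit{Sink}(q)$. It eventually satisfies all triggers of (2) and (3), in the manner of the emergency brake of [14]. Rule (8) turns cyclic plans in the initial instance into sinks. This follows the saturation of cyclic instances in [11].

### 3.2 A terminating branch

A *tidying step* fires an active trigger of (1), (4), (5), (7), (8) or (9), or an active trigger of (6) in which $p$ is not a sink. An instance is *tidy* if no tidying step is possible. Note that tidying adds no $B$-atoms and no $\mathit{Next}$-atoms.

**Lemma 2.** *Every instance can be made tidy by finitely many tidying steps.*

**Proof:** First exhaust the full rules (1), (4), (5), (7), (8) and (9). The set of sinks is now closed under $\mathit{Next}$. Any later instruction atom is added by (9), or inherited through (4) from another later instruction atom. It therefore belongs to a term that is already a sink. Consequently the other terms get no new instructions or $O$-atoms, and no new sinks arise.

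For a non-sink $p$, the relation $O(p,\cdot,\cdot)$ is a finite strict partial order in which the input cells of each step precede its output cells. By induction along this order, every cell of $p$ receives finitely many atoms, since each trigger fires at most once. Hence (6) fires finitely often. All other tidying rules are full, so the process stops. ∎

**Lemma 3.** *If $J$ is tidy and $J|_{\mathbf R}$ satisfies $\Sigma$, then some standard sequence with $\Sigma^\circ$ from $J$ terminates without changing the $\mathbf R$-part.*

**Proof:** If $J$ has no terms, it already satisfies $\Sigma^\circ$. Otherwise, if there is no sink, create one by (3). Then exhaust (1), (4), (5) and (7)–(10).

All new $\mathit{Next}$-atoms end at sinks, so new instructions and new $R^*$-atoms appear only at the sinks of $J$ or at the newly created sink. The $R^*$-atoms that sinks held in $J$ have already been copied to $\mathbf R$. Every new $\mathit{Load}_R$-atom or $R^*$-atom carries a tuple that is already in $R$. Thus the $\mathbf R$-part is unchanged, and (6) remains satisfied at non-sinks.

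A sink now witnesses all triggers of (2) and (3). By (5), (7) and (9), for every sink $q$ and term $n$ we have $R^*(q,n,\bar x)$ exactly when we have $R(\bar x)$. So (6) holds at $q$ because $\Sigma$ holds. ∎

**Lemma 4.** *Let $J$ be tidy, and suppose that some $x\in\mathit{dom}(J)$ has no atom $B(x,\cdot)$. Let $C$ be obtained from $I=J|_{\mathbf R}$ by finitely many chase steps with $\Sigma$, and let $I\subseteq U\subseteq C$. Then finitely many standard steps with $\Sigma^\circ$ lead from $J$ to a tidy instance whose $\mathbf R$-part is $U$, up to renaming the nulls outside $I$.*

**Proof:** Starting from $x$ and alternating (2) and (1), we can create any number of fresh nulls. Create one cell for each atom of $I$, one cell for each head atom of each step in the derivation of $C$, and one further null $p_0$. Each cell represents an atom of $C$. Consider the following list of instructions.

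- For each atom of $I$, a $\mathit{Load}$ into its cell.
- For each step of the derivation, a $\mathit{Step}$ from earlier cells representing its body atoms to its own cells.
- For each atom of $U$, an $\mathit{Out}$ for one cell representing it.
- Finally, $\mathit{Go}$.

For the $i$-th instruction, fire (3) with $p=p_{i-1}$ to create $p_i$, and add $T(p_i)$ by (1). The trigger of (3) is active because $p_{i-1}$ has no $\mathit{Next}$-successor. Let $e$ be the last $p_i$, and make the instance tidy.

Each $p_i$ receives exactly the first $i$ instructions. These are acyclic, so $p_i$ is not a sink. Among the $p_i$ only $e$ has $\mathit{Go}$, so the cells of the others hold only atoms of $I$.

At $e$ we argue by induction along the derivation. Once the input cells of a step hold copies of the atoms they represent, the step has exactly one trigger of (6). This trigger is active, since its output cells are still empty. Firing it fills these cells with copies of the atoms they represent, and nothing else writes to them. The cells of $e$ therefore hold one copy of $C$, from which (7) outputs $U$.

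The non-sinks of $J$ receive no new instructions or cell contents. The sinks receive only copies of existing $\mathbf R$-atoms. Hence no other atoms are added to $\mathbf R$. ∎

We can now relate the core chase to the standard chase.

**Theorem 2.** *The set $\Sigma^\circ$ is a conservative extension of $\Sigma$, computable in polynomial time. Moreover:*

1. *Let $I$ be a null-free instance over $\mathbf R$ with at least one term. The core chase with $\Sigma$ terminates on $I$ if and only if some standard branch with $\Sigma^\circ$ does. In that case the branch can be chosen so that the $\mathbf R$-part of its result is isomorphic to the result of the core chase.*
2. *$\Sigma\in\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ if and only if $\Sigma^\circ\in\mathsf{CT}^{\mathsf{std}}_{\forall\exists}$.*

**Proof:** The time bound is clear. Given a structure satisfying $\Sigma$, let $\mathit{Load}_R(p,n,\bar x)$ and $R^*(p,n,\bar x)$ hold exactly when $R(\bar x)$ does. Let all other new symbols hold of all tuples of terms. Rules (1)–(10) are then satisfied, so the extension is conservative. Both "if" directions now follow from Lemma 1.

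Suppose that the core chase on a null-free $I$ terminates with result $U$. Being finite and universal, $U$ has a homomorphism into some finite stage $C$ of a standard branch with $\Sigma$. There is also a homomorphism from $C$ to $U$. Their composition is injective because $U$ is a core. After renaming nulls we may thus assume $I\subseteq U\subseteq C$.

For part 1, rule (1) alone makes $I$ tidy. Apply Lemma 4 and then Lemma 3.

For part 2, start from any instance over the schema of $\Sigma^\circ$, and fire active triggers until a null $x$ is created. If this never happens, the sequence terminates. Otherwise there is no atom $B(x,\cdot)$, since no head has an existential variable in that position. By Lemma 2 we reach a tidy $J$ that still has no such atom. The observation above, applied to $J|_{\mathbf R}$ with its nulls frozen, provides $U$ and $C$. Lemmas 4 and 3 complete the branch. ∎

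The branch in Theorem 2 depends on the instance, and the theorem gives no faster way to compute cores. We show next that a choice of branch cannot in general be avoided.

## 4. Termination on all branches

Consider the tgd stating that a binary operation $G$ is total on $D$:

$$\zeta\;=\;D(x),D(y)\to\exists z\;G(x,y,z),D(z).$$

Call a structure $M$ *separating* if there are disjoint sets of terms $M_0$ and $M_1$, each containing a term $u$ with $D(u)\in M$, such that

$$G(u,v,w)\in M,\quad u\in M_i,\quad v\in M_j,\quad i+j\le1\quad\Longrightarrow\quad w\in M_{i+j}.$$

For example, $M$ is separating if $D$ and $G$ describe a monoid with at least two elements. Let $M_0$ consist of the identity and $M_1$ of one other element.

**Theorem 3.** *Let $\Gamma$ be a set of tgd's, over any schema containing $D$ and $G$, that implies $\zeta$ and is satisfied by some separating structure. Then for every sufficiently large $k$ there is an infinite fair standard chase sequence with $\Gamma$ from $\{D(a_1),\dots,D(a_k)\}$. Here the $a_i$ are distinct nulls, or distinct constants not occurring in $\Gamma$.*

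The proof is given in full in the Appendix. Its starting point is that $\Gamma$ derives a product of $s$ elements in $O(s)$ steps. Most factors are therefore inspected through only a constant number of atoms. We maintain a supply of nulls whose value in the separating structure is not determined by so few atoms. By interleaving many products, we obtain a larger supply of new nulls with the same property. The surplus pays for the steps that fairness requires.

Now let $\Sigma_\vee$ consist of $\zeta$ and the five full tgd's below. Read $L$ as a preorder and $G$ as its least upper bound.

$$
\begin{aligned}
D(x)&\to L(x,x)\\
L(x,y),L(y,z)&\to L(x,z)\\
G(x,y,z)&\to L(x,z),L(y,z)\\
G(x,y,z),L(x,w),L(y,w)&\to L(z,w)\\
G(x,y,z),L(x,x'),L(x',x),L(y,y'),L(y',y)&\to G(x',y',z)
\end{aligned}
$$

**Theorem 4.**

1. *Every Datalog-first sequence with $\Sigma_\vee$ is finite. In particular, $\Sigma_\vee\in\mathsf{CT}^{\mathsf{std}}_{\forall\exists}$.*
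2. *Every rewriting of $\Sigma_\vee$ has an infinite fair standard chase sequence from some instance over $\{D,G,L\}$.*

**Proof:** For part 1, let the initial instance have $n$ terms in $D$. Put $\sigma(a)=\{a\}$ for each of them. When $\zeta$ fires on $(x,y)$ and creates $z$, put $\sigma(z)=\sigma(x)\cup\sigma(y)$.

Consider a stage that satisfies the full tgd's. For $x,y,z$ as above, $L(z,w)$ holds if and only if both $L(x,w)$ and $L(y,w)$ hold. By induction, for every $u$ in $D$, the atom $L(u,w)$ holds if and only if $L(a,w)$ holds for all $a\in\sigma(u)$. By reflexivity, $\sigma(u)=\sigma(u')$ then gives $L(u,u')$ and $L(u',u)$. The last tgd now prevents $\zeta$ from firing twice with the same pair $(\sigma(x),\sigma(y))$. So at most $4^n$ nulls are created, and the sequence is finite.

For part 2, let $\mathbf R=\{D,G,L\}$, and suppose that a rewriting $\Gamma$ has no such sequence. Let $Z$ be the instance on the constants $0,1$ in which $D$ holds of both, $L$ is $\le$, and $G$ is the graph of $\max$. It satisfies $\Sigma_\vee$.

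By assumption, chasing $Z$ with $\Gamma$ gives a universal model $M\supseteq Z$. By Lemma 1 there is a homomorphism $f$ from $M|_{\mathbf R}$ to $Z$. The sets $M_i=f^{-1}(i)$ show that $M$ is separating. Since $\Gamma$ implies $\zeta$, Theorem 3 gives a contradiction. ∎

## 5. The remaining inclusions

### Oblivious and semi-oblivious termination

The first proposition uses a familiar projection of the body onto the head variables. We include the proof because initial instances may contain the new symbols.

**Proposition 1.** *Every $\Sigma\in\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}$ has a conservative extension in $\mathsf{CT}^{\mathsf{obl}}_{\forall\forall}$.*

**Proof:** Replace each $\xi=\alpha(\bar x,\bar y)\to\exists\bar z\,\beta$ by $\alpha\to H_\xi(\bar x)$ and $H_\xi(\bar x)\to\exists\bar z\,\beta$. Interpreting $H_\xi$ as $\exists\bar y\,\alpha$ shows that this is conservative.

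Given an instance $J$, let $I$ consist of $J|_{\mathbf R}$ together with $\alpha(\bar a,\bar b)$, for fresh constants $\bar b$, for each $H_\xi(\bar a)\in J$. Name each generated null by its tgd $\xi$, its variable, and the values of $\bar x$. By induction, every $\mathbf R$-atom of the oblivious chase of $J$ occurs in the semi-oblivious chase of $I$ with $\Sigma$, and every atom $H_\xi(\bar a)$ corresponds to a trigger there. Hence there are finitely many atoms and finitely many triggers. ∎

**Proposition 2.** *The set $\Sigma_1=\{R(x,y)\to\exists z\,R(y,z),R(z,y)\}$ is in $\mathsf{CT}^{\mathsf{std}}_{\forall\forall}$ and has no rewriting in $\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}$.*

**Proof:** This is the example used in [6] to separate the classes themselves. Triggers on added atoms are never active, so the standard chase terminates.

Let $\Gamma$ be a rewriting, and let $a,b,b'$ be constants not in $\Gamma$. We view the semi-oblivious chase as the closure under the Skolemized tgd's [15]. The chase of $\{R(a,b)\}$ contains $R(b,u)$ and $R(u,b)$ for some Skolem term $u=u(a,b)$. We have $u\neq b$, since $\Sigma_1$ does not imply $R(a,b)\to R(b,b)$.

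If $b$ did not occur in $u$, then $\Gamma$ would imply
$$R(a,b),R(a,b')\to\exists z\;R(b,z),R(z,b').$$
This fails in $\{R(a,b),R(a,b'),R(b,b),R(b',b')\}$, which satisfies $\Sigma_1$. So $b$ is a proper subterm of $u$. By substitution, whenever the chase contains $R(v,w)$ it also contains $R(w,u(v,w))$. It therefore contains terms of unbounded depth. ∎

### Rewriting over the same schema

Both collapses need new symbols, as the next two propositions show.

**Proposition 3.** *The set $\Sigma_2=\{R(x,y)\to\exists z\,R(x,z),S(z)\}$ is in $\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}$ but not in $\mathit{Eq}(\mathsf{CT}^{\mathsf{obl}}_{\forall\forall})$.*

**Proof:** No generated null reaches the first position of $R$, so the semi-oblivious chase terminates.

Let $\Gamma$ be equivalent to $\Sigma_2$, and let $K=\{R(a,b),R(d,d),S(d)\}$, with constants not in $\Gamma$. Some trigger $(\xi,h)$ of $\Gamma$ is active on $K$. Its body contains $R(a,b)$, since the rest of $K$ satisfies $\Gamma$. Its head can be satisfied in $K\cup\{R(a,z),S(z)\}$, where $z$ is a null. If no existential variable of $\xi$ occurred in an $R$-atom, then mapping all of them to $d$ would satisfy the head in $K$. Thus every firing of $\xi$ creates a new $R$-atom.

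Each atom $R(u,v)$ in an instance containing $K$ gives a different trigger of $\xi$, namely $h$ followed by $\{a/u,b/v\}$. So the oblivious chase of $K$ is infinite. ∎

Finally, let $\Sigma_3$ consist of

$$
\begin{aligned}
P(u)&\to\exists w\;H(u,w)\\
H(u,w),\mathit{First}(x)&\to R(w,x)\\
R(w,x),E(x,y)&\to R(w,y)\\
H(u,w),R(w,x),\mathit{Last}(x)&\to H(u,u),P(w).
\end{aligned}
$$

**Proposition 4.** *The set $\Sigma_3$ is in $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ but not in $\mathit{Eq}(\mathsf{CT}^{\mathsf{std}}_{\forall\exists})$.*

**Proof:** Call an instance *linked* if it has an $E$-path, possibly of length zero, from a term in $\mathit{First}$ to a term in $\mathit{Last}$. Every model of $\Sigma_3$ and a linked $I$ satisfies $P(u)\to H(u,u)$. Closing $I$ under this tgd and the three full tgd's therefore gives a universal model.

If $I$ is not linked, a generated null $w$ gets $R(w,x)$ only for $x$ reachable from $\mathit{First}$. The last tgd never applies with this $w$. Thus $w$ gets neither $P(w)$ nor an outgoing $H$-edge, and the standard chase terminates. This proves the first claim.

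Let $\Gamma$ be equivalent to $\Sigma_3$, with fewer than $n$ atoms in each body, and let
$$I=\{P(a),\mathit{First}(d_0),E(d_0,d_1),\dots,E(d_{n-1},d_n),\mathit{Last}(d_n)\}.$$
Every stage $J$ of a chase with $\Gamma$ maps into the universal model above. So a linked subinstance of $J$ has at least $n$ edges, and no trigger of $\Gamma$ has a linked body.

We claim that in every stage there is an $H$-path from $a$ to a term $u$ with no outgoing $H$-edge. Initially $u=a$. Suppose that a step with body $A$ adds $H(u,u')$. Let $K$ be the result of a standard chase of the unlinked instance $A$ with $\Sigma_3$. As $K$ satisfies $\Gamma$, the added atoms map into $K$ by a mapping that fixes $\mathit{dom}(A)$ and the constants.

Since $u$ has no outgoing $H$-edge in $A$, all its outgoing $H$-edges in $K$ lead to generated nulls, and these have no outgoing $H$-edges. Hence $u'$ is fresh and has no outgoing $H$-edge after the step. It takes over the role of $u$, proving the claim.

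In a model of $I$ and $\Sigma_3$, every term that is $H$-reachable from $a$ is in $P$, and so has an outgoing $H$-edge. No stage is therefore a model, and no branch terminates. ∎

**Proof of Theorem 1:** The non-strict inclusions follow from (H). Lemma 1 shows that neither operator enlarges $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$. The other two equalities in part 1 are Proposition 1 and Theorem 2. Proposition 2 and Theorem 4 give the two middle separations in both parts. Propositions 3 and 4 give the two outer separations in part 2. ∎

## 6. Conclusions

We have determined which inclusions of the termination hierarchy survive rewriting. When new symbols are available, a suitable order of standard chase steps can replace the computation of cores. The need for a suitable order, however, cannot be removed by any rewriting, even for the theory of semilattices.

Theorem 4 also shows that, up to rewriting, termination of all fair Datalog-first sequences is strictly more general than termination on all branches. We do not know whether every set in $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ has a rewriting whose fair Datalog-first sequences all terminate. Finding a model-theoretic characterization of $\mathit{Rew}(\mathsf{CT}^{\mathsf{std}}_{\forall\forall})$ also remains open.

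## Appendix: Proof of Theorem 3

Fix $\Gamma$ and a separating structure $M$ satisfying $\Gamma$, with sets $M_0$ and $M_1$. We track which inputs can influence which terms, as in lower bounds for parallel machines [7]. The random selection in Lemma 5 is in the spirit of color-coding [1] and cell sampling [16]. No results from these papers are needed.

**The program.** Since $\Gamma$ implies $\zeta$, finitely many chase steps lead from $\{D(u),D(v)\}$, for distinct nulls $u,v$, to an instance containing $G(u,v,w)$ and $D(w)$ for some term $w$. Let $c\ge2$ be an integer bounding

- the number of these steps,
- the number of atoms in any tgd of $\Gamma$, and
- the number of distinct variables and constants in any tgd of $\Gamma$.

Put
$$t=4c^3,\qquad s=2ct,\qquad b=c^2s.$$

Repeat the derivation $s-1$ times, firing its triggers whether or not they are active. This gives chase steps $F_0\to F_1\to\dots\to F_r$ with $r\le cs$, where $F_0=\{D(u_1),\dots,D(u_s)\}$ for distinct nulls $u_j$. The instance $F_r$ contains $D(w_s)$ and the atoms
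$$G(w_{j-1},u_j,w_j)\qquad(2\le j\le s),$$
for some terms $w_j$ with $w_1=u_1$. We call this derivation the *program*, and these $G$-atoms its *chain*.

The following is the invariant of our chase sequence.

**Definition 2.** A *configuration* on an instance $J$ consists of a homomorphism $h$ from $J$ to $M$, a set $X$ of nulls, and pairwise disjoint sets $W_x$ of nulls of $J$ with $x\in W_x$, for $x\in X$. Let $A_x$ be the set of atoms of $J$ that contain a member of $W_x$. We require for every $x\in X$ that

- **(a)** $D(x)\in J$ and $h(x)\in M_0$;
- **(b)** $|A_x|\le b$;
- **(c)** for every $Q\subseteq A_x$ with $|Q|\le t$, there is a mapping $g$ on $\mathit{dom}(J)$ that agrees with $h$ outside $W_x$ and satisfies $g(Q)\subseteq M$ and $g(x)\in M_1$.

The *size* of the configuration is $|X|$.

Fix a configuration of size $k\ge s$ on $J$. We shall extend $J$ by standard chase steps and find a new configuration.

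**Blocks.** Let $\mathcal B_0$ be a maximal family of $s$-element subsets of $X$, called *blocks*, any two of which share at most one element. By maximality, every $s$-element subset shares a pair of elements with some block. Hence
$$|\mathcal B_0|\binom s2\binom{k-2}{s-2}\ge\binom ks,\qquad\text{and so}\qquad |\mathcal B_0|\ge k^2/s^4.$$

**Rounds.** We run the program on the blocks in $r$ rounds, keeping families $\mathcal B_0\supseteq\mathcal B_1\supseteq\dots\supseteq\mathcal B_r$. Before round $i$, each $P\in\mathcal B_{i-1}$ has a homomorphism $e_P$ from $F_{i-1}$ to the current instance. Initially $e_P$ maps $u_1,\dots,u_s$ bijectively onto $P$.

If step $i$ of the program fires $(\xi,f)$, let $\tau^i_P$ be the trigger $(\xi,e_P\circ f)$. In round $i$ we select $\mathcal B_i$ by Lemma 5 below, and go through its blocks in any order. For each $P$ we fire $\tau_P^i$ if it is active at that moment. In either case its head is then satisfied, and the witnesses extend $e_P$ to $F_i$. All firings are thus standard chase steps.

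**Marks.** Each term $u$ gets a set $\mu(u)\subseteq X$ of marks. Members of $W_x$ get $\{x\}$. All other terms of $J$, and all constants, get $\emptyset$. For a trigger $\tau$, let $\mu(\tau)$ be the union of the marks of the terms in its body. Nulls created by $\tau$ get $\mu(\tau)$.

Every term of an atom added by $\tau$ then has its marks in $\mu(\tau)$. The body of $\tau_P^i$ has at most $c$ terms, all present before round $i$. By induction, $|\mu(\tau_P^i)|\le c^i$.

For $x\in X$, let $V^i(P,x)$ be the set of atoms of $A_x$ in the body of $\tau^i_P$. Throughout the rounds, $A_x$ refers to the original instance $J$. Put
$$\varepsilon=2^{-b(s+c)}/(c^{2r}+1),$$
which does not depend on $J$ or $k$.

**Lemma 5.** *There is $\mathcal B_i\subseteq\mathcal B_{i-1}$ with $|\mathcal B_i|\ge\varepsilon|\mathcal B_{i-1}|$ such that, for all distinct $P,P'\in\mathcal B_i$,*

1. *$V^i(P',x)\subseteq V^i(P,x)$ for every $x\in P$, and*
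2. *$|\mu(\tau^i_{P'})\cap P|\le1$.*

**Proof:** For each $x\in X$, independently choose a uniformly random subset $V_x$ of $A_x$. Keep a block $P$ if $V^i(P,x)=V_x$ for every $x$ such that $x\in P$ or $V^i(P,x)\ne\emptyset$. There are at most $s+c$ such $x$. By (b), the block is kept with probability at least $2^{-b(s+c)}$. Fix a choice that keeps at least this fraction of the blocks.

If $P$ and $P'$ are kept and $x\in P$, then $V^i(P',x)$ is either empty or equal to $V_x=V^i(P,x)$. This gives condition 1.

Among the kept blocks, draw an arc from $P'$ to $P$ when condition 2 fails. A pair of elements lies in at most one block, so all out-degrees are at most $c^{2r}/2$. Every nonempty subgraph of the underlying undirected graph therefore has a vertex of degree at most $c^{2r}$. The graph can thus be properly colored with $c^{2r}+1$ colors. Let $\mathcal B_i$ be a largest color class. ∎

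Let $J'$ be the instance after round $r$, and call the atoms of $J'\setminus J$ *new*. Extend $h$ to a homomorphism $h'$ from $J'$ to $M$. For $P\in\mathcal B_r$, put $y_P=e_P(w_s)$, and call the image of the chain under $e_P$ the *chain of $P$*.

For $x\in P$, let $Q(P,x)$ consist of $\bigcup_i V^i(P,x)$ together with the atoms of $A_x$ in the chain of $P$. Call $x$ *light in $P$* if $|Q(P,x)|\le t$. Each trigger body has at most $c$ atoms, each lying in at most $c$ of the sets $A_x$. Each chain atom lies in at most three of them. Therefore
$$\sum_{x\in P}|Q(P,x)|\le rc^2+3s\le2c^3s=ts/2.$$
It follows that more than $s/2=ct$ elements are light in $P$.

**Lemma 6.** *Let $P\in\mathcal B_r$, and let $x$ be light in $P$. There is a mapping $g_x$ on $\mathit{dom}(J')$ such that*

1. *$g_x(u)=h'(u)$ whenever $x\notin\mu(u)$,*
2. *$g_x$ maps every new atom into $M$, and*
3. *$g_x(y_P)\in M_1$.*

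**Proof:** On $\mathit{dom}(J)$, let $g_x$ be the mapping given by (c) for $Q(P,x)$. It satisfies condition 1 there. It maps $Q(P,x)$ into $M$, and it also maps $J\setminus A_x$ into $M$, since it agrees with $h$ on those atoms. Let $g_x$ fix all constants. We extend it along the firings, preserving conditions 1 and 2.

Consider the firing of $\tau=\tau^i_{P'}$, where $P'\in\mathcal B_i$. Each atom in its body is an earlier new atom, an atom of $J\setminus A_x$, or an atom of $V^i(P',x)$. Since $P\in\mathcal B_i$, Lemma 5 gives $V^i(P',x)\subseteq Q(P,x)$, and this inclusion is trivial when $P'=P$. So $g_x$ maps the whole body into $M$.

If $x\notin\mu(\tau)$, then $g_x$ agrees with $h'$ on the body, and we let it agree with $h'$ on the created nulls. If $x\in\mu(\tau)$, we map the created nulls to witnesses for the head in $M$, which exist because $M$ satisfies $\Gamma$. These nulls have the mark $x$. In both cases conditions 1 and 2 are preserved.

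Every atom in the chain of $P$ is new, in $J\setminus A_x$, or in $Q(P,x)$. Hence $g_x$ maps the chain into $M$. It sends $x$ into $M_1$. The other elements of $P$ lie outside $W_x$, so it sends them into $M_0$. Applying the separating property along the chain gives condition 3. ∎

For $P\in\mathcal B_r$ define
$$W'_P=\{u\in\mathit{dom}(J'):|\mu(u)\cap P|\ge2\}.$$
All members of $W'_P$ are nulls created during the rounds.

**Lemma 7.** *The homomorphism $h'$, the terms $y_P$ and the sets $W'_P$, for $P\in\mathcal B_r$, form a configuration on $J'$ of size at least $\varepsilon^rk^2/s^4$.*

**Proof:** We have $D(y_P)\in J'$. Since $h'$ maps $P$ into $M_0$, the chain gives $h'(y_P)\in M_0$. This is (a).

For each light $x$, Lemma 6 gives $g_x(y_P)\ne h'(y_P)$, and hence $x\in\mu(y_P)$. There are at least two light elements, so $y_P\in W'_P$.

An atom containing some $u\in W'_P$ is new. It was added by the firing of $\tau^i_{P'}$ for some block $P'\in\mathcal B_i$, and $\mu(u)\subseteq\mu(\tau^i_{P'})$. By condition 2 of Lemma 5, $P'=P$. Thus all such atoms were added by the at most $r$ firings made for $P$, and there are at most $cr\le b$ of them. This is (b).

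In particular, each member of $W'_P$ was created by a firing made for $P$. The sets $W'_P$ are therefore pairwise disjoint, and the $y_P$ are distinct.

For (c), let $Q$ be a set of at most $t$ atoms of $J'$, each containing a member of $W'_P$. These atoms are new and contain at most $ct$ terms in total. A term outside $W'_P$ has at most one mark in $P$. As more than $ct$ elements are light in $P$, some light $x$ is not a mark of any term of $Q$ outside $W'_P$.

Let $g$ agree with $g_x$ on $W'_P$ and with $h'$ elsewhere. By condition 1 of Lemma 6, $g$ agrees with $g_x$ on all terms of $Q$. Conditions 2 and 3 then give $g(Q)\subseteq M$ and $g(y_P)\in M_1$.

Finally, $|\mathcal B_r|\ge\varepsilon^r|\mathcal B_0|\ge\varepsilon^rk^2/s^4$. ∎

**Proof of Theorem 3:** Let $k\ge s$ be so large that $\varepsilon^rk^2/s^4\ge k+c$. The standard chase treats constants outside $\Gamma$ in the same way as nulls, so we may assume that the $a_i$ are nulls.

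The initial instance has a configuration of size $k$. Take $W_{a_i}=\{a_i\}$, and let $h$ send every $a_i$ to a term of $M_0$ that is in $D$. For (c), send $a_i$ instead to a term of $M_1$ that is in $D$.

Given a configuration of size $k$, perform the following two phases.

1. Run the $r$ rounds. By Lemma 7 this creates new nulls and gives a configuration of size at least $k+c$.
2. If there is an active trigger, fire one whose body has been present longest, and extend the homomorphism to $M$. Discard those $x$ for which $W_x$ contains a term of the body of this trigger.

At most $c$ elements are discarded in the second phase. For every other $x$ the set $A_x$ is unchanged, so (a), (b) and (c) still hold. Discarding further elements if necessary, we again have a configuration of size $k$.

Repeating the two phases gives an infinite standard chase sequence. For any trigger, only finitely many triggers have bodies that appear no later than its own, and a trigger that has become inactive stays inactive. The second phase therefore ensures that every trigger eventually becomes inactive. The sequence is fair. ∎
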